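# A Dichotomy for Decoupled Weight Decay: Adaptive Optimizers Have Stable Limit Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled weight decay accompanies most modern optimizers, but it is known to admit a Lyapunov function only in special families such as Lion-$\mathcal K$. We determine exactly when it does. For smooth continuous-time optimizers with fading memory, under a nondegeneracy condition, we prove a dichotomy. Either one function of the optimizer state, added to the loss, is nonincreasing on every objective, or the optimizer has a stable limit cycle on a polynomial. In the first case it has a convex implicit regularizer, and an arbitrarily small gradient term makes it convergent. We then show that, with decoupled decay, the first case excludes adaptivity. Consequently AdamW, and RMSProp, Adafactor, Adam-mini and Shampoo with decoupled decay, have stable limit cycles under exact gradients for every choice of their positive hyperparameters, including $\beta_1=\beta_2$. For AdamW, the failure persists in the bias-corrected algorithm with small steps. We also obtain a converse to the Lion-$\mathcal K$ theorem and show that the rescaling in AdamMe is asymptotically forced.

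## 1 Introduction

Decoupled weight decay was introduced for Adam [16], and its effect on convergence has since been studied one method at a time. For the Lion-$\mathcal K$ family, Chen et al. [4] found a Lyapunov function that works for every smooth objective. For AdamW, Su, Chen and Liu [23] showed that local minima of the implicit objective can be unstable when $\beta_1\ne\beta_2$. They observed oscillations numerically and restored convergence by rescaling the decay, in a method called AdamMe. Their one-dimensional criterion finds no obstruction when $\beta_1=\beta_2$, a choice that also performs well in practice [18].

This leaves a basic question. *Can some choice of hyperparameters, or some better preconditioner, make an adaptive method with decoupled weight decay converge on all smooth objectives?*

**Our contributions.** We answer this question negatively in the continuous-time setting of [4, 23]. First, we characterize the optimizers that have no stable limit cycles (Section 3). Second, we show that no adaptive optimizer with decoupled decay is among them (Section 4). Third, we transfer the failure to discrete AdamW with its standard initialization (Section 5).

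**Lyapunov functions or limit cycles.** Feed an optimizer an arbitrary gradient signal that takes it from rest back to rest, and compute the *work* $\int\langle g,dx\rangle$. If the work is never positive, a Lyapunov function exists for all objectives at once. If it is positive for even one signal, there is a polynomial on which an open set of trajectories converges to a periodic orbit (Theorem 3.1). The main difficulty is the second statement, since the signal has to be generated by a fixed objective and the resulting orbit has to attract.

**Adaptivity forces limit cycles.** Suppose a large gradient keeps its direction while its magnitude varies. We show that a normalized optimizer without stable cycles cannot move its weights along that direction in response (Proposition 4.1). Under decoupled decay, its update must therefore ignore the variation, as a sign update does. Normalizing by a running second moment violates this requirement (Theorem 4.3 and Corollary 4.4).

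> **Algorithm 1 (AdamW).** Given $x_0$, set $m_0=v_0=0$. For $k\ge1$, with coordinatewise operations:
>
> 1. $g_k=\nabla f(x_{k-1})$.
> 2. $m_k=\beta_1m_{k-1}+(1-\beta_1)g_k$ and $v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2$.
> 3. $\hat m_k=m_k/(1-\beta_1^k)$ and $\hat v_k=v_k/(1-\beta_2^k)$.
> 4. $x_k=x_{k-1}-\eta\big(\hat m_k/(\sqrt{\hat v_k}+e)+\lambda x_{k-1}\big)$.

## 2 Background

With $\beta_1=1-a\eta$ and $\beta_2=1-b\eta$, the limit $\eta\to0$ of Algorithm 1 without bias correction is

$$\dot x=-\frac{m}{\sqrt v+e}-\lambda x,\qquad \dot m=a(g-m),\qquad \dot v=b(g^2-v).$$

We study general systems of this kind. An **optimizer** acts on a block of weights $x\in\mathbb R^d$, such as one coordinate or one weight matrix, and carries a finite-dimensional memory $s$. Its state $z=(x,s)$ lies in an open set $Z$ and obeys

$$\dot z=X(z,g),\qquad g\in\mathcal G.$$

Here $\mathcal G\subseteq\mathbb R^d$ is open and convex, and $X$ is $C^\infty$ on $Z\times\mathcal G$. One can take $\mathcal G=\mathbb R^d$ if the update is smooth everywhere. A smaller $\mathcal G$ avoids singularities such as $\sqrt v$ at zero.

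On an objective $f(x_1,\dots,x_k)$ with $k$ blocks, the optimizer runs $\dot z_j=X(z_j,\nabla_jf)$. We consider trajectories whose block gradients lie in $\mathcal G$. The optimizer is **decoupled** if $Z=\mathbb R^d\times\mathcal S$ and

$$\dot x=-U(s,g)-\lambda x,\qquad \dot s=Y(s,g),\qquad\lambda>0. \tag{1}$$

An **input** is a piecewise continuous function $g(t)$ with values in a compact subset of $\mathcal G$. It need not come from an objective.

**Assumption 2.1 (Fading memory).** Under every input on $[0,\infty)$, each solution exists for all time and stays in a compact subset of $Z$, and the distance between any two solutions tends to zero. Each constant input $g$ has an equilibrium $z_*(g)=(x_*(g),s_*(g))$, called a **rest state**, at which $D_zX$ is Hurwitz.

It follows that $z_*$ is smooth. Moreover, the flow under a constant input $g$ converges to the constant map $z_*(g)$ in $C^1$ on compact sets.

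**Assumption 2.2 (Nondegeneracy).** There are $\bar g\in\mathcal G$ and $\zeta\in\mathbb R^d$ with the following property. Let $A=D_zX$ and $B=D_gX$ at $(z_*(\bar g),\bar g)$, and let $\Pi z=x$. Then

$$J_0=A-B\zeta\zeta^\top\Pi$$

has an algebraically simple eigenvalue $0$, and its other eigenvalues have negative real part.

The matrix $J_0$ is the Jacobian for an objective with Hessian $-\zeta\zeta^\top$. The assumption asks that, at one point and in one direction, negative curvature can cancel the weight decay without causing oscillations. We verify both assumptions in every application.

**Definition 2.3 (Stable limit cycle).** A stable limit cycle is a nonconstant periodic orbit whose Floquet multipliers, apart from one simple multiplier $1$, lie strictly inside the unit circle.

Such an orbit attracts an open neighborhood and persists under $C^1$-small changes of the vector field [13].

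**Convergence.** Weights are a **fixed point** if $x_j=x_*(\nabla_jf(x))$ for every block. We use the weak notion of convergence in which a trajectory approaches the set of equilibria. A stable limit cycle rules out even this.

**Notation.** We write $\bar z=(\bar x,\bar s)=z_*(\bar g)$. The letter $e>0$ always denotes the stabilizing constant, and $\oint$ denotes integration over one period.

## 3 Lyapunov Functions and Implicit Objectives

An **excursion** is an input $\gamma$ on a finite interval $[0,T]$, applied from $\bar z$. Its **work** is

$$W(\gamma)=\int_0^T\langle\gamma-\bar g,\dot x\rangle\,dt.$$

If the input is continued by $\bar g$, the state returns to $\bar z$ and $W(\gamma)=\int_0^\infty\langle g,\dot x\rangle\,dt$. Positive work thus means a net uphill motion around a closed loop.

**Theorem 3.1 (Dichotomy).** *Under Assumptions 2.1 and 2.2, the following are equivalent.*

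**(a)** *No coercive polynomial on three blocks has a stable limit cycle.*

**(b)** *No $C^2$ objective on any number of blocks has a stable limit cycle.*

**(c)** *Every excursion has $W(\gamma)\le0$.*

**(d)** *There is a lower semicontinuous $S:Z\to(-\infty,\infty]$, finite at all rest states, such that under every input*

$$S(z(t))+\int_0^t\langle g,\dot x\rangle\le S(z(0)). \tag{2}$$

**(e)** *There is a convex function $K$ on $\mathcal G$ with $x_*=-\nabla K$ such that, for*

$$R(x)=\sup_{g\in\mathcal G}\{-\langle g,x\rangle-K(g)\},$$

*every trajectory that starts from a rest state satisfies*

$$R(x(t))+\int_0^t\langle g,\dot x\rangle\le R(x(0)). \tag{3}$$

*For a decoupled optimizer, these are also equivalent to:*

**(f)** *For every $\varepsilon>0$, the optimizer with update $U+\varepsilon g$ converges on every $C^2$ objective on any number of blocks. Precisely, a trajectory approaches the set of equilibria whenever its memories start at rest values and its block gradients stay in a compact subset of $\mathcal G$. The initial weights are arbitrary.*

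The proof is in Appendix A.3. On an objective $f$, statement (d) says that $f+\sum_jS(z_j)$ is nonincreasing. Statement (e) supplies an implicit objective $F=f+\sum_jR(x_j)$ with a convex regularizer. By convex duality, its stationary points with gradients in $\mathcal G$ are the fixed points. By (3), a trajectory that starts from rest never exceeds its initial value of $F$.

The Lyapunov functions of Lion-$\mathcal K$ and AdamMe have the form in (d). The theorem shows that every optimizer in our class that converges on all smooth objectives has one of this form.

### 3.1 Positive work produces a stable cycle

The implication (a) $\Rightarrow$ (c) follows from a stronger statement.

**Proposition 3.2.** *Under Assumptions 2.1 and 2.2, suppose some excursion has positive work. Then some coercive polynomial on three blocks has a stable limit cycle on which the weights are never a fixed point.*

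*Moreover, take any finite-time trajectory of one block that starts from a rest state. The cycle can be chosen so that its third block retraces this trajectory, to any given accuracy, once per period.*

Two blocks move around a small circle and serve as a clock. The third performs the prescribed motion, followed by excursions that bring the total work to zero. Zero total work allows the gradients to be interpolated by an objective.

To make the orbit attract, we slow the clock almost to a stop near one point. There the linearization has only one nearly neutral direction, so it contracts two-dimensional areas. A long enough pause outweighs any expansion along the rest of the orbit. Appendix A.2 gives the details.

## 4 Adaptivity and Non-Convergence

### 4.1 Optimizers without cycles ignore gradient magnitudes

Suppose $\mathcal G$ contains a ray $\{cE:c>0\}$. A **profile** is a $C^1$ function $\rho:[0,T]\to(0,\infty)$. Let $z_c=(x_c,s_c)$ be the response to the input $c\rho(t)E$, starting from the rest state $z_*(c\rho(0)E)$.

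**Proposition 4.1.** *Suppose Theorem 3.1(e) holds and $\ell=-\lim_{c\to\infty}\langle E,x_*(cE)\rangle$ is finite. Then for every profile, $\langle E,x_c(t)\rangle\to-\ell$ uniformly on $[0,T]$ as $c\to\infty$.*

*Proof.* Put $k(c)=K(cE)$. Then $k'(c)\to\ell$, and hence $k(c)/c\to\ell$. Let $w(t)=\ell+\langle E,x_c(t)\rangle$ and $c_0=c\rho(0)$. At time zero,

$$w(0)=\ell-k'(c_0)=o(1),\qquad R(x_c(0))=c_0k'(c_0)-k(c_0)=o(c).$$

For every $c'>0$, the definition of $R$ gives

$$R(x_c(t))\ge c'(\ell-w(t))-k(c').$$

The left side is finite by (3), so letting $c'\to\infty$ shows that $w(t)\ge0$. Taking $c'=1$ and using (3) again gives

$$c\int_0^t\rho\,\dot w\le w(t)+o(c),$$

uniformly in $t$. Divide by $c$ and integrate by parts:

$$\Big(\rho(t)-\frac1c\Big)w(t)\le o(1)+\int_0^t|\dot\rho|\,w.$$

Since $\min\rho>0$, Grönwall's inequality yields $\sup_tw(t)\to0$. ∎

The proof identifies $-\ell$ as the infimum of $\langle E,\cdot\rangle$ over the implicit constraint set $\{R<\infty\}$. The optimizer must therefore keep its weights near a minimizer of this linear function, as a Frank–Wolfe method does.

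**Definition 4.2 (Adaptive update).** The update $U$ in (1) is **adaptive** if two conditions hold along some ray.

1. It is normalized: $\langle E,U(s_*(cE),cE)\rangle$ has a finite limit $\bar u$ as $c\to\infty$.
2. It responds to the history of gradient magnitudes: for some profile, the time average of $\langle E,U(s_c(t),c\rho(t)E)\rangle$ over $[0,T]$ does not tend to $\bar u$.

The smoothed sign $m/(|m|+e)$ is normalized but not adaptive. The Adam update $m/(\sqrt v+e)$ is adaptive.

**Theorem 4.3.** *Every decoupled optimizer with an adaptive update that satisfies Assumptions 2.1 and 2.2 has a stable limit cycle on a coercive polynomial on three blocks. All conclusions of Proposition 3.2 apply to it.*

*Proof.* Otherwise no excursion has positive work, so Proposition 4.1 applies with $\ell=\bar u/\lambda$. Integrating (1) gives, for every profile,

$$\int_0^T\langle E,U\rangle=-\langle E,x_c(T)-x_c(0)\rangle-\lambda\int_0^T\langle E,x_c\rangle\longrightarrow\bar uT.$$

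This contradicts adaptivity. ∎

### 4.2 Examples of adaptive optimizers

Call a decoupled optimizer **Adam-type** if

$$\dot m_i=a_i(g-m_i),\qquad \dot v=b(Q(g)-v),\qquad U=P(v)\,n,\qquad n=\alpha_0g+\sum_{i\ge1}\alpha_im_i.$$

There are finitely many momenta, the rates $a_i,b$ are positive, and the weights $\alpha_i\ge0$ sum to one. The map $Q$ is homogeneous quadratic. The matrix $P(v)$ is smooth on an open convex set containing $Q(\mathcal G)$, and $v$ ranges over this set.

We also require a ray in $\mathcal G$, with unit direction $E$, on which $p(u)=\langle E,P(uQ(E))E\rangle$ is positive and

$$\lim_{u\to\infty}\sqrt u\,p(u)=p_\infty\in(0,\infty),\qquad\lim_{u\to0}\frac{up'(u)}{p(u)}=0. \tag{4}$$

The following methods qualify.

| Method | $Q(g)$ | $\mathcal G$ | $E$ | $p(u)$ |
|---|---|---|---|---|
| AdamW, RMSProp, AdEMAMix [19] | $g^2$ | $(0,\infty)$ | $1$ | $(\sqrt u+e)^{-1}$, up to a factor |
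| Adam-mini [27] | $\lVert g\rVert^2/d$ | open half-space | any | $(\sqrt{u/d}+e)^{-1}$ |
| Adafactor [21] | row and column means of $g^{\odot2}$ | $\mathbb R^d$ | equal entries | $(u/d+e)^{-1/2}$ |
| Shampoo [9] | $(gg^\top,g^\top g)$ | $\mathbb R^d$ | rank one | $(u+e)^{-1/2}$ |

All averages are exponential with constant rates. Adafactor is taken without clipping or relative step sizes. Shampoo is taken without grafting, so its update is $(v_1+eI)^{-1/4}n(v_2+eI)^{-1/4}$.

**Corollary 4.4.** *Every Adam-type optimizer has a stable limit cycle on a coercive polynomial on three blocks. In particular, the AdamW ODE has one on a polynomial in three variables for all $a,b,\lambda,e>0$.*

*Proof.* Appendix A.4 verifies the two assumptions. Under the input $c\rho(t)E$, linearity of the memory gives $n=c\,\tilde n(t)E$ and $v=c^2u(t)Q(E)$, where $\tilde n$ and $u>0$ do not depend on $c$. By (4),

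$$\langle E,U\rangle=c\,\tilde n\,p(c^2u)\longrightarrow p_\infty\,\tilde n/\sqrt u$$

uniformly in time. The constant profile gives $\bar u=p_\infty$.

Now take $\rho(t)=1+\frac12\sin\omega t$ on $[0,1]$. As $\omega\to\infty$, the function $\tilde n$ tends weakly to $1$, and $u$ tends uniformly to $1+(1-\exp(-bt))/8$. Hence $\int_0^1\tilde n/\sqrt u<1$ for large $\omega$. The update is adaptive, and Theorem 4.3 applies. ∎

### 4.3 Which modifications can converge

One can give up adaptivity, as Lion-$\mathcal K$ does, or give up decoupling, as AdamMe does. In both cases the known construction is largely forced. Appendix A.4 verifies the assumptions for the next two corollaries.

**Corollary 4.5 (Converse to the Lion-$\mathcal K$ theorem).** *Let $\Psi:\mathcal G\to\mathbb R^d$ be smooth, with $\langle\zeta,D\Psi(\bar g)\zeta\rangle>0$ for some $\bar g$ and $\zeta$. For $\alpha\in[0,1]$ and $a,\lambda>0$, consider*

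$$\dot x=-\Psi(\alpha g+(1-\alpha)m)-\lambda x,\qquad\dot m=a(g-m),\qquad m\in\mathcal G.$$

*Unless $\Psi$ is the gradient of a convex function, this optimizer has a stable limit cycle on a polynomial.*

*Proof.* Here $x_*=-\Psi/\lambda$. Apply (a) $\Rightarrow$ (e) of Theorem 3.1. ∎

**Example 4.6.** Muon with exact orthogonalization belongs to Lion-$\mathcal K$ [5]. With finitely many Newton–Schulz steps [11], it uses

$$\Psi(M)=q\big(M/(\|M\|_F+e)\big),$$

where $q$ is a nonlinear odd polynomial acting on singular values and $q'(0)>0$. Take matrices with at least two rows and columns, and let $\mathcal G=\{M_{11}>0\}$. As $M\to0$, we have $D\Psi(M)\to q'(0)I/e$.

At $M=\operatorname{diag}(\sigma_1,\sigma_2,0,\dots)$ with $\sigma_i>0$, put $r_i=\sigma_i/(|\sigma|+e)$. Then

$$\frac{\partial\Psi_{11}}{\partial\sigma_2}-\frac{\partial\Psi_{22}}{\partial\sigma_1}=\frac{\sigma_1\sigma_2\,(q'(r_2)-q'(r_1))}{|\sigma|(|\sigma|+e)^2}\not\equiv0.$$

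So $\Psi$ is not a gradient, and this version of Muon has a stable limit cycle.

**Corollary 4.7 (The AdamMe rescaling is forced).** *On $\mathcal G=(0,\infty)$, keep Adam's moments $m,v>0$, put $h=\sqrt v$, and consider*

$$\dot x=-\frac m{h+e}-\lambda\,\kappa(m,h)\,x.$$

*Let $\kappa$ be smooth and positive on $[0,\infty)^2$, with $\kappa(g,g)=1$ so that AdamW's fixed points are preserved. Suppose $\kappa(cm,ch)\to\kappa_\infty(m,h)$ locally uniformly on $(0,\infty)^2$ as $c\to\infty$. If no polynomial has a stable limit cycle, then*

$$\kappa_\infty(m,h)=m/h$$

*at every $(m,h)$ reachable from rest under a profile.*

*Proof.* Proposition 4.1 gives $x_c\to-1/\lambda$ uniformly. Integrating the equation for $x_c$ and letting $c\to\infty$ gives $\int_0^t(\kappa_\infty(m,h)-m/h)=0$ for every $t$. Differentiate in $t$. ∎

AdamMe uses $\kappa=(|m|+e)/(h+e)$, which has exactly this limit.

## 5 Non-Convergence of Discrete-Time AdamW

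The cycles survive discretization and can be reached from zero initial moments.

**Theorem 5.1.** *For all $a,b,\lambda,e>0$, there are a coercive polynomial $f$ on $\mathbb R^4$, a neighborhood $\mathcal O$ of the origin, and constants $\eta_0,c_0>0$ with the following property. Run Algorithm 1 with $0<\eta<\eta_0$, $\beta_1=1-a\eta$, $\beta_2=1-b\eta$ and $x_0\in\mathcal O$. Then the iterates are bounded, and*

$$\liminf_{k\to\infty}\left\|\frac{\nabla f(x_k)}{|\nabla f(x_k)|+e}+\lambda x_k\right\|\ge c_0,\qquad \limsup_{k\to\infty}x_{k,3}-\liminf_{k\to\infty}x_{k,3}\ge\frac{0.9}\lambda.$$

The proof is in Appendix A.5. The first inequality says that no subsequence approaches a fixed point. The second says that one weight keeps swinging across most of the radius $1/\lambda$ of the implicit constraint. Neither bound shrinks with the step size.

## 6 Related Works

**Non-convergence of Adam and AdamW.** The closest work is Su et al. [23], which supplies our setting, the local instability for $a\ne b$, and AdamMe. Wang and Ning [24] construct a bounded nonconvergent trajectory on a strictly convex objective for small weight decay. Their mechanism uses a state-dependent second-moment field in place of the squared exact gradient. Heilman and Mohanty [10] give online counterexamples for projected AdamW, and Bock and Weiß [3] study limit cycles of Adam at finite step size. These results concern specific algorithms, whereas Theorem 4.3 makes no assumption on the form of the preconditioner.

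**Implicit objectives.** Chen et al. [4] prove that gradients of convex functions are sufficient for a Lyapunov function, and Corollary 4.5 shows that they are necessary. Xie and Li [26] identify the limits of AdamW, assuming that it converges. The link between decoupled decay and Frank–Wolfe appears in [4, 20, 26]. Fernández-Hernández et al. [7] identify unequal memory scales as a source of Adam's sensitivity to gradient magnitude. Corollary 4.4 shows that the sensitivity remaining at $\beta_1=\beta_2$ still produces cycles.

**Dissipativity and the construction of cycles.** Condition (c) is a form of the counterclockwise, or negative imaginary, property in control [1]. Our function $S$ is Willems' available storage [25], and deriving a potential from a work inequality is classical in the thermodynamics of materials with memory [6]. We claim no novelty for these ideas. Shi and Manchester [22] give sufficient stability conditions for such systems under gradient feedback, and Khong et al. [12] prove converse theorems for linear systems. Proposition 3.2 is a nonlinear converse in which the feedback is a static gradient and the failure is an attractor.

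Cycles of the heavy-ball method appear in [14], and Goujaud et al. [8] obtain them by choosing the cycle first and interpolating an objective. Our slow phase is modeled on the saddle-node bifurcation on a loop [13], and our stability test is the compound-matrix criterion of Muldowney [17].

**Consistency with known convergence results.** The theorems of Wang and Ning [24] fix the objective and then take $\lambda$ small. Those of Li et al. [15] let $\lambda$ shrink with the horizon. We fix the hyperparameters first and then choose the objective. Adam without decay [2] does not forget its initial weights, so it lies outside Assumption 2.1.

## 7 Conclusions

An optimizer in our class either has a Lyapunov function valid for all objectives or has a stable limit cycle on a polynomial. Combining an adaptive update with decoupled weight decay always gives the second outcome. A convergence guarantee for all smooth objectives therefore requires changing the decay or giving up adaptivity.

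**Limitations.** First, we work in the limit where $(1-\beta_i)/\eta$ is fixed. The results do not address fixed $\beta_i$ with a vanishing learning rate. Second, our objectives are nonconvex and depend on the hyperparameters. We bound neither their degree nor the period, and the constant $c_0$ may be small, so we make no claim about how often such cycles arise in training. Third, the dichotomy requires a smooth update, and the convergence statement (f) uses the added term $\varepsilon g$.

## A Deferred Proofs

### A.1 Excursions and Interpolation

The matrix determinant lemma gives

$$\chi(\sigma):=\frac{\det(\sigma I-J_0)}{\det(\sigma I-A)}=1+\zeta^\top\Pi(\sigma I-A)^{-1}B\zeta. \tag{5}$$

By Assumption 2.2, $\chi$ has a simple zero at $0$. Put $\nu=-A^{-1}B\zeta=Dz_*(\bar g)\zeta$ and $\xi=\Pi\nu$. Then

$$A\nu+B\zeta=0,\qquad\langle\zeta,\xi\rangle=-1,\qquad\langle\zeta,\Pi A^{-1}\nu\rangle=\chi'(0)\ne0. \tag{6}$$

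**Lemma A.1.**

1. *If two excursions are joined by a pause at $\bar g$, the work of the result tends to the sum of their works as the pause grows.*
2. *After padding with $\bar g$, an excursion can be replaced by a smooth one that equals $\bar g$ near its endpoints, with arbitrarily small changes in trajectory and work.*
3. *Some excursion has negative work.*

*Proof.* A pause contributes no work and returns the state arbitrarily close to $\bar z$. Continuous dependence on the initial state proves the first claim.

For the second, mollify the padded input. Since $\mathcal G$ is convex, the approximations take values in a fixed compact subset of $\mathcal G$, and they converge in $L^1$. By Grönwall's inequality the trajectories converge uniformly, so the work integrals converge.

For the third, hold the input at $\bar g+\delta\zeta$. As the duration grows, the work tends to

$$\delta\langle\zeta,x_*(\bar g+\delta\zeta)-\bar x\rangle=-\delta^2+O(\delta^3).\qquad∎$$

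**Lemma A.2.** *Let $x(t)$ be a smooth embedded closed curve with $\dot x\ne0$. Let $g(t)$ and the symmetric matrix $H(t)$ be smooth with the same period, and suppose*

$$\oint\langle g,\dot x\rangle=0,\qquad H\dot x=\dot g.$$

*Then some smooth $f$ satisfies $\nabla f(x(t))=g(t)$ and $\nabla^2f(x(t))=H(t)$ for all $t$.*

*Proof.* Choose a periodic $\varphi$ with $\dot\varphi=\langle g,\dot x\rangle$, and put

$$L(t,y)=\varphi(t)+\langle g(t),y-x(t)\rangle+\tfrac12\langle y-x(t),H(t)(y-x(t))\rangle.$$

The hypotheses give $\partial_tL=\frac12\langle y-x,\dot H(y-x)\rangle$. On a tubular neighborhood of the curve, let $\tau(y)$ be the parameter of the nearest point, and set $f(y)=L(\tau(y),y)$. Then

$$\nabla f(y)=g(\tau)+H(\tau)(y-x(\tau))+O(|y-x(\tau)|^2).$$

On the curve this equals $g$, and its derivative is $H+(\dot g-H\dot x)\nabla\tau^\top=H$. Extend $f$ with a cutoff. ∎

### A.2 Construction of the Stable Cycle

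*Proof of Proposition 3.2.* We use two parameters $\delta,\mu\in(0,1)$. We first fix $\delta$ small and then take $\mu$ small. Constants in $O(\cdot)$ depend on neither.

**Step 1: inputs for the third block.** Hold the input that defines the prescribed initial rest state for a long time, and then apply the prescribed input. This excursion reproduces the prescribed trajectory as accurately as desired.

Append many excursions of negative work or, alternatively, many of positive work. By Lemma A.1 we obtain smooth excursions $\gamma_0,\gamma_1$ on a common interval $[0,T_1]$ with

$$W(\gamma_0)<-2,\qquad W(\gamma_1)>2.$$

They equal $\bar g$ near the endpoints and agree on the prescribed part. Put $\gamma_q=(1-q)\gamma_0+q\gamma_1$ for $q\in[0,1]$.

**Step 2: the clock.** Let

$$\dot\theta=\delta\big(\mu+\sin^2(\theta/2)\big),\qquad\theta(0)=\pi/2,$$

and let $T$ be the time of one full turn. Then $0<\dot\theta\le2\delta$ and $|\ddot\theta/\dot\theta|\le\delta$. Require $2\delta T_1\le\pi$. On $[0,T_1]$ we then have $\theta\in[\pi/2,3\pi/2]$ and $\dot\theta\ge\delta/2$.

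Call the times with $|\theta-2\pi|\le\delta$ the *slow phase*. The rest of the period lasts at most $T_\delta=2\pi/(\delta\sin^2(\delta/2))$, whereas $T\to\infty$ as $\mu\to0$.

Let $\phi_1=\sin$ and $\phi_2=\cos$. Drive block $j\in\{1,2\}$ by $g_j=\bar g+\delta\phi_j(\theta)\zeta$. Since $A$ is Hurwitz, the map

$$y\mapsto\int_{-\infty}^t\exp(A(t-\tau))\,\big[X(\bar z+y(\tau),g_j(\tau))-Ay(\tau)\big]\,d\tau$$

is a contraction of a ball of radius $O(\delta)$ in the space of continuous $T$-periodic functions. Hence block $j$ has a smooth $T$-periodic solution $z_j=\bar z+O(\delta)$.

Put $\epsilon_j=\dot z_j/(\delta\dot\theta)-\phi_j'(\theta)\nu$. Differentiating $\dot z_j=X(z_j,g_j)$ and using $A\nu+B\zeta=0$ gives

$$\dot\epsilon_j=(A+O(\delta))\epsilon_j+O(\delta).$$

Since $\epsilon_j$ is periodic, variation of constants gives $\epsilon_j=O(\delta)$. Therefore

$$\dot z_j=\delta\dot\theta\,\big(\phi_j'(\theta)\nu+O(\delta)\big),\qquad j=1,2. \tag{7}$$

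Regard $C=-(\langle\zeta,x_1\rangle,\langle\zeta,x_2\rangle)/\delta$ as a $2\pi$-periodic function of $\theta$. By (6) and (7), its derivative is $(\cos\theta,-\sin\theta)+O(\delta)$. Thus

$$|C(\theta)-C(\theta')|\ge(2/\pi-O(\delta))\,|\theta-\theta'|\qquad\text{for }|\theta-\theta'|\le\pi.$$

So $(x_1,x_2)$ is an embedded closed curve. By (7), the work of the clock,

$$\sum_{j=1}^2\oint\langle g_j,\dot x_j\rangle=\sum_{j=1}^2\oint\langle g_j-\bar g,\dot x_j\rangle,$$

is $O(\delta^2)$. We take $\delta$ small enough that its absolute value is less than $1$.

**Step 3: balancing the work.** Drive block 3 by the $T$-periodic input equal to $\gamma_q$ on $[0,T_1]$ and to $\bar g$ on $[T_1,T]$. Fix a closed ball $\mathcal B\subset Z$ centered at $\bar z$. The states reached from $\mathcal B$ at time $T_1$, for all $q$, form a compact set independent of $\delta$ and $\mu$.

As $T\to\infty$, the period map converges in $C^1(\mathcal B)$ to the constant $\bar z$, uniformly in $q$. For small $\mu$ it is therefore a contraction of $\mathcal B$. Its fixed point is continuous in $q$ and tends uniformly to $\bar z$ as $\mu\to0$.

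The resulting periodic solution retraces the prescribed trajectory. Its work per period is continuous in $q$ and tends to $W(\gamma_q)$. By the intermediate value theorem, some $q=q(\delta,\mu)$ makes the total work of the three blocks zero. From now on, $x$ and $g$ denote the stacked weights and inputs for this $q$. The curve $x$ is embedded because $(x_1,x_2)$ is.

**Step 4: the objective.** Put $H_0=\operatorname{diag}(-\zeta\zeta^\top,0,0)$ and $r=\dot g-H_0\dot x$, and define

$$H=H_0+\frac{r\dot x^\top+\dot xr^\top}{|\dot x|^2}-\frac{\langle r,\dot x\rangle\,\dot x\dot x^\top}{|\dot x|^4}.$$

Then $H$ is symmetric, $H\dot x=\dot g$, and $\|H-H_0\|\le3|r|/|\dot x|$. By (6) and (7),

$$|\dot x|\ge\tfrac12|\xi|\,\delta\dot\theta,\qquad r=\big(O(\delta^2\dot\theta),\ -\delta\dot\theta\sin\theta\;\zeta,\ \dot g_3\big).$$

The last component vanishes outside $[0,T_1]$, and $\dot\theta\ge\delta/2$ on that interval. Consequently $H=H_0+O(\delta)$ in the slow phase. Over the whole period, $\|H\|$ has a bound that depends on $\delta$ but not on $\mu$.

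Lemma A.2 gives a smooth $f$ with gradient $g$ and Hessian $H$ along the curve. The three periodic solutions together form a periodic orbit of the optimizer on $f$.

**Step 5: stability.** The Jacobian along the orbit is

$$J(t)=\operatorname{diag}_j\big(D_zX(z_j,g_j)\big)+\operatorname{diag}_j\big(D_gX(z_j,g_j)\big)\,H(t)\,\operatorname{diag}(\Pi,\Pi,\Pi).$$

When the slow phase begins, block 3 has had input $\bar g$ for a time at least $(\pi/2-\delta)/(2\delta)$. Hence, throughout the slow phase,

$$J(t)\to J_*=\operatorname{diag}(J_0,A,A)\qquad\text{as }\delta\to0,$$

uniformly over the admissible $\mu$.

A matrix $J$ acts on the second exterior power by $J^{[2]}(u\wedge v)=Ju\wedge v+u\wedge Jv$. The eigenvalues of $J^{[2]}$ are the sums of two eigenvalues of $J$ with distinct indices. The matrix $J_*$ has one simple zero eigenvalue, and all the others have negative real part. So $J_*^{[2]}$ is Hurwitz.

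There are therefore an inner product and a constant $\kappa_0>0$ such that $\langle w,J^{[2]}w\rangle\le-\kappa_0|w|^2$ for all $J$ near $J_*$. Fix $\delta$ so that this applies throughout the slow phase. During the remaining time, $\|J^{[2]}(t)\|\le C_\delta$ independently of $\mu$. The monodromy matrix $M$ thus satisfies

$$\|\Lambda^2M\|\le\exp\big(-\kappa_0(T-T_\delta)+C_\delta T_\delta\big)<1$$

for small $\mu$.

List the eigenvalues of $M$ with multiplicity as $\sigma_1=1,\sigma_2,\dots$. For $i\ge2$, the number $\sigma_i=\sigma_1\sigma_i$ is an eigenvalue of $\Lambda^2M$, so $|\sigma_i|<1$. The orbit is a stable limit cycle.

**Step 6: fixed points and polynomials.** For $j=1,2$, we have $\dot z_j=(A+O(\delta))(z_j-z_*(g_j))$. By (6) and (7),

$$\langle\zeta,x_j-x_*(g_j)\rangle=\delta\dot\theta\,\big(\chi'(0)\phi_j'(\theta)+O(\delta)\big).$$

One of $|\phi_1'|,|\phi_2'|$ is always at least $1/\sqrt2$. So, with $\delta$ chosen small enough, the weights are never a fixed point.

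Finally, approximate $f$ by a polynomial in $C^2$ on a compact neighborhood of the curve. Add a sufficiently small positive multiple of $|x|^{2N}$, with $2N$ above its degree, to make it coercive. The stable cycle persists and moves arbitrarily little. By compactness it keeps the two remaining properties. ∎

### A.3 The Dichotomy

We first show how a cycle can be reached from a prescribed memory.

**Lemma A.3.** *Suppose a decoupled optimizer satisfying Assumption 2.1 has a stable limit cycle $\Gamma$ for a smooth objective $f_3$ on three blocks. Then some smooth objective on four blocks has a trajectory that starts with its memories at rest values and converges to $\Gamma\times\{\bar z\}$. Near this limit set, the objective is $f_3+\langle\bar g,x_4\rangle$.*

*Proof.* Write $y$ for the first three blocks of weights and $g^\Gamma(t)$ for the periodic gradient along $\Gamma$. Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Start the three blocks from rest and drive them by

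$$\nabla f_3(y)+\vartheta(t-t_1)\big(g^\Gamma(t)-\nabla f_3(y)\big). \tag{8}$$

Until time $t_1$ this input is $g^\Gamma$. By Assumption 2.1, the distance to the periodic solution at time $t_1$ tends to zero as $t_1\to\infty$. The periodic solution also solves the system driven by (8), so Grönwall's inequality gives the same conclusion on $[t_1,t_1+2]$. For large $t_1$, the trajectory therefore converges to $\Gamma$. Call its weights $y(t)$.

Give the fourth block the input $\bar g$, the memory $\bar s$, and initial weights $\bar x+u$ with $u\ne0$. Along its trajectory, the affine function $\tau(x_4)=\langle u,x_4-\bar x\rangle/|u|^2$ equals $\exp(-\lambda t)$. At $\tau=\exp(-\lambda t)$, define

$$k(\tau)=\vartheta(t-t_1)\big(g^\Gamma(t)-\nabla f_3(y(t))\big),\qquad\psi'(\tau)=-\langle k'(\tau),y(t)\rangle.$$

Set $k=0$ and $\psi=0$ for $\tau\le\exp(-\lambda(t_1+1))$, and extend both smoothly past $\tau=1$. Let

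$$f(y,x_4)=f_3(y)+\langle\bar g,x_4\rangle+\langle k(\tau(x_4)),y\rangle+\psi(\tau(x_4)).$$

Along the constructed trajectory, $\nabla_yf$ equals (8) and $\nabla_4f=\bar g$. ∎

*Proof of Theorem 3.1.*

**(c) $\Rightarrow$ (d).** Define

$$S(z)=\sup\left\{\int_0^T\langle g,\dot x\rangle+\langle\bar g,\bar x-x(T)\rangle\right\},$$

where the supremum is over $T\ge0$ and inputs applied from $z$. As a supremum of continuous functions, $S$ is lower semicontinuous and never $-\infty$. Condition (c) gives $S(\bar z)=0$, and concatenating inputs gives (2).

Now hold an input $g$ constant in (2) and let $t\to\infty$. Lower semicontinuity yields

$$S(z_*(g))+\langle g,x_*(g)-x\rangle\le S(z). \tag{9}$$

Taking $z=\bar z$ shows that $S$ is finite at every rest state.

**(d) $\Rightarrow$ (e).** Inequality (9) follows from (d) in the same way. Put $K(g)=-\langle g,x_*(g)\rangle-S(z_*(g))$. Then (9) reads

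$$-\langle g,x\rangle-K(g)\le S(z),$$

with equality at $z=z_*(g)$. Taking $z=z_*(g')$ gives

$$K(g)\ge K(g')-\langle x_*(g'),g-g'\rangle.$$

So $K$ is convex with the continuous subgradient $-x_*$, which is therefore its gradient. Also $R(x)\le S(z)$, with equality at rest states. Hence (2) implies (3).

**(e) $\Rightarrow$ (c).** We have $R(x)\ge-\langle\bar g,x\rangle-K(\bar g)$, with equality at $\bar x$. Thus $R(x(T))-R(\bar x)\ge-\langle\bar g,x(T)-\bar x\rangle$. Substituting in (3) gives $W\le0$.

**(c) $\Rightarrow$ (b).** Suppose $f$ has a stable limit cycle. Its weights are not constant, since constant gradients would drive the state to rest. Let $V(z)$ be the velocity of the weights under $f$, which is a $C^1$ function of the full state.

Replace the gradient by $g=\nabla f(x)+\varepsilon V(z)$. The cycle persists for small $\varepsilon>0$, and on the perturbed cycle

$$\oint\langle g,\dot x\rangle=\varepsilon\oint\langle V(z),\dot x\rangle>0,$$

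because the last integral tends to the unperturbed value of $\oint|\dot x|^2$. So some block has a periodic input and a periodic solution with positive work per period.

Apply that input from $\bar z$ for $n$ periods. By Assumption 2.1, the work per period converges to a positive number, while $\langle\bar g,x-\bar x\rangle$ stays bounded. For large $n$ this excursion contradicts (c).

**(b) $\Rightarrow$ (a) $\Rightarrow$ (c).** The first implication is immediate, and the second is Proposition 3.2.

**(d) $\Rightarrow$ (f).** Split each block as $x_j=p_j+q_j$, where

$$\dot p_j=-U(s_j,g_j)-\lambda p_j,\qquad\dot q_j=-\varepsilon g_j-\lambda q_j.$$

Choose $p_j(0)$ so that $(p_j,s_j)$ starts at a rest state of the original optimizer. Since $\langle g,\dot q\rangle=-(|\dot q|^2+\lambda\langle q,\dot q\rangle)/\varepsilon$, inequality (2) shows that

$$f(x)+\sum_jS(p_j,s_j)+\frac\lambda{2\varepsilon}|q|^2+\frac1\varepsilon\int_0^t|\dot q|^2$$

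is nonincreasing. It is finite at time zero. The trajectory is precompact by Assumption 2.1, and $S$ is bounded below on compact sets. Hence $\dot q\in L^2$. It is uniformly continuous, so $\dot q\to0$.

The variables $(p,s,q)$ solve an autonomous $C^1$ system, so their limit set consists of complete orbits. On each such orbit $q$ is constant, and so is $g=-\lambda q/\varepsilon$. Under a constant input, the rest state attracts compact sets uniformly, so it is the only complete precompact orbit. The limit set therefore consists of equilibria.

**(f) $\Rightarrow$ (c).** If (c) fails, Proposition 3.2 gives a stable cycle, which persists for the update $U+\varepsilon g$ when $\varepsilon$ is small. By the splitting above, the perturbed optimizer satisfies Assumption 2.1. Applying Lemma A.3 to it contradicts (f). ∎

### A.4 Verification of the Assumptions

**Fading memory.** In Corollaries 4.4, 4.5 and 4.7, each memory variable is an exponential average. It stays in the compact convex hull of its initial value and a compact set containing its forcing. Two solutions with the same input approach each other exponentially.

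The weights solve a linear equation with bounded forcing and a decay rate bounded away from zero. The coefficients for two solutions approach each other, so their weights do too. At a rest state, $D_zX$ is block triangular, and its diagonal blocks are negative multiples of the identity. This proves Assumption 2.1.

**Nondegeneracy.** Put $N(\sigma)=\alpha_0+\sum_{i\ge1}\alpha_ia_i/(\sigma+a_i)$.

**Lemma A.4.** *Assumption 2.2 holds if the function in (5) has the form*

$$\chi(\sigma)=1-\frac\lambda{\sigma+\lambda}\cdot\frac{N(\sigma)-rb/(\sigma+b)}{1-r} \tag{10}$$

*with $|r|$ sufficiently small in terms of $\lambda$, $b$, and the $a_i,\alpha_i$.*

*Proof.* Since $A$ is Hurwitz, the eigenvalues of $J_0$ in the closed right half-plane are the zeros of $\chi$ there, with multiplicity.

Let $r=0$. For $\operatorname{Re}\sigma\ge0$ and $\sigma\ne0$, we have $|N(\sigma)|\le1$ and $|\lambda/(\sigma+\lambda)|<1$, so $\chi(\sigma)\ne0$. Also $\chi(0)=0$ and $\chi'(0)=1/\lambda+\sum_{i\ge1}\alpha_i/a_i>0$.

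Multiplying (10) by $(\sigma+\lambda)(\sigma+b)\prod_i(\sigma+a_i)$ gives a monic polynomial. Its coefficients are continuous in $r$, and it vanishes at $0$ for every $r$. Continuity of roots finishes the proof. ∎

For an Adam-type optimizer, take $\bar g=cE$. Inputs $\rho(t)E$ give $\langle E,U\rangle=\langle E,n\rangle\,p(u)$, where $\dot u=b(\rho^2-u)$. The linearized transfer function from $\rho$ to $\langle E,x\rangle$ is therefore

$$E^\top\Pi(\sigma I-A)^{-1}BE=-\frac{p(c^2)}{\sigma+\lambda}\left(N(\sigma)-\frac{rb}{\sigma+b}\right),\qquad r=-\frac{2c^2p'(c^2)}{p(c^2)}.$$

By (4), $r\to0$ as $c\to0$. For small $c$, choose $\zeta$ parallel to $E$ with $|\zeta|^2=\lambda/(p(c^2)(1-r))$. This gives (10).

For Corollary 4.5, scale $\zeta$ so that $\langle\zeta,D\Psi(\bar g)\zeta\rangle=\lambda$. This gives (10) with $r=0$.

For Corollary 4.7, take $\bar g=c$ small, so that $\bar x=O(c)$. The linearization in the coordinates $(x,m,h)$ is

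$$\delta\dot x=-\lambda\,\delta x-(1/e+O(c))\,\delta m+O(c)\,\delta h,\qquad\delta\dot m=a(\delta g-\delta m),\qquad\delta\dot h=b(\delta g-\delta h).$$

After scaling $\zeta$, this gives (10) with $N=a/(\sigma+a)$ and $r=O(c)$.

### A.5 Discrete-Time AdamW

**Lemma A.5.** *Let $\Gamma$ be a stable limit cycle of a $C^1$ vector field $V$. For every small $\varrho>0$ there is $r>0$ with the following property. Suppose*

$$z_{k+1}=z_k+\eta\,(V(z_k)+\epsilon_k),\qquad0<\eta\le r,\qquad\operatorname{dist}(z_0,\Gamma)\le r,$$

*and $|\epsilon_k|\le r$ as long as the sequence has stayed within $\varrho$ of $\Gamma$. Then it stays within $\varrho$ of $\Gamma$ forever, and it comes within $\varrho$ of each point of $\Gamma$ infinitely often.*

*Proof.* Choose a small $r_1>0$ and a time $t_*$ such that exact trajectories from the $r_1$-neighborhood of $\Gamma$ have three properties on $[0,t_*]$. They stay within $\varrho/2$ of $\Gamma$, pass within $\varrho/2$ of each of its points, and end in the $r_1/2$-neighborhood. By the discrete Grönwall inequality, the sequence differs from an exact trajectory by $O(r)$ over $\lceil t_*/\eta\rceil$ steps. Take $r$ small and repeat on successive windows. ∎

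*Proof of Theorem 5.1.*

**The cycle.** For AdamW, $x_*(g)=-g/(\lambda(g+e))$ ranges over $(-1/\lambda,0)$. Holding a very small gradient and then a very large one takes the weight close to both endpoints.

By Corollary 4.4 and the retracing statement in Theorem 4.3, some polynomial $f_3$ has a stable cycle $\Gamma$ on which $x_3$ comes within $0.01/\lambda$ of both endpoints and the weights are never a fixed point. Choose $\varrho\le0.01/\lambda$ so small that the gradients, the second moments and the norm of the fixed-point residual have positive lower bounds on the closed $\varrho$-neighborhood of $\Gamma$. Let $r$ be given by Lemma A.5.

**Reaching the cycle.** Repeat the construction of Lemma A.3 for the bias-corrected ODE, starting from $x=m=v=0$. Its update uses $m/(1-\exp(-at))$ and $v/(1-\exp(-bt))$. Under a smooth positive input, these quotients are smooth and positive up to $t=0$.

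The raw moments approach the periodic ones and the correction factors tend to one, so the estimates for the first three coordinates still hold. Under the constant input $\bar g$, the corrected moments are exactly $\bar g$ and $\bar g^2$. Hence $x_4(t)=\bar x(1-\exp(-\lambda t))$, which is the case $u=-\bar x$ of the construction.

We obtain a smooth $\tilde f$ on $\mathbb R^4$ and a reference trajectory whose first three blocks are within $r/2$ of $\Gamma$ at time $t_1+2$. Since $\beta_1^k\le\exp(-a\eta k)$ and $\beta_2^k\le\exp(-b\eta k)$, we may also choose $t_1$ so that, after that time and for all small $\eta$, bias correction changes the discrete update near $\Gamma$ by at most $r/3$.

**Discretization.** Let $f$ be a coercive polynomial that approximates $\tilde f$ in $C^1$ on a large ball. Below, $o(1)$ refers to the joint limit in which the approximation error, $|x_0|$ and $\eta$ tend to zero.

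The quantities $\hat m_k$ and $\sqrt{\hat v_k}$ are a weighted mean and a weighted root mean square of the past gradients. Each is $1$-Lipschitz in the supremum norm of the gradient history, uniformly in $k$ and $\eta$. When the history is sampled from the reference input, they converge uniformly on $[0,t_1+2]$ to their continuous counterparts. This follows from continuity of the input near $t=0$ and from Riemann sums elsewhere.

The discrete Grönwall inequality now shows that the weights, and hence the raw moments, are within $o(1)$ of the reference trajectory on $[0,t_1+2]$.

After that time we argue by induction. As long as all past gradients of the fourth coordinate are $\bar g+o(1)$, its update is $\bar g/(\bar g+e)+o(1)$. Weight decay then keeps this coordinate within $o(1)$ of its reference, uniformly in time. It therefore remains in the region where $\tilde f=f_3+\bar gx_4$.

In that region, the first three blocks satisfy the recursion of Lemma A.5 for the AdamW vector field of $f_3$, with errors at most $r/3+o(1)$. They stay within $\varrho$ of $\Gamma$. The iterate thus remains in the approximation ball, and the next gradient of the fourth coordinate differs from $\bar g$ by at most the approximation error. This closes the induction.

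The iterates are therefore bounded, and their residual is eventually bounded below by a constant independent of $\eta$ and $x_0$. By Lemma A.5, their third coordinate comes within $0.02/\lambda$ of both $0$ and $-1/\lambda$ infinitely often. ∎
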